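# Reduced Demands for Integer Multiflows in the Plane and on Orientable Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(G,H,c,r)$ be a fractionally solvable multicommodity flow problem with undirected supply graph $G=(V,E)$, demand graph $H=(T,D)$ and integer capacities. It becomes integrally solvable if every request is lowered by $|E|$. A grid of Pfeiffer shows that no constant can replace $|E|$, even for planar $G$. We determine the worst-case reduction up to a factor logarithmic in the number of commodities.

a) If $G$ is embedded in the orientable surface of genus $g$, it suffices to lower every request by $O(\sqrt{(g+1)|E|}\,\log(2|D|))$. For planar $G$ this gives $O(\sqrt{|V|}\log(2|D|))$. No capacity is exceeded, and nothing is assumed about the size or parity of the capacities or the position of the terminals. Given the embedding, the integer multiflow is found in deterministic polynomial time.

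b) For every $g$, two commodities can force a reduction of $\Omega(\sqrt{(g+1)|E|})$. For planar, fractionally solvable instances with two commodities and any fixed $\epsilon>0$, it is NP-hard to approximate the minimum total reduction within an additive error of $|E|^{1/2-\epsilon}$.

The algorithm labels the faces of $G$ by points of a product graph. It removes parity defects by folding two factors at a time along monotone chains, which are supplied by the Erdős–Szekeres theorem.

**Keywords:** multicommodity flows, additive integrality gap, planar graphs, graphs on surfaces, deterministic rounding.

## 1 Introduction

### (a) The Problem

An instance $(G,H,c,r)$ consists of an undirected supply graph $G=(V,E)$, a demand graph $H=(T,D)$ with $T\subseteq V$, capacities $c:E\to\mathbb N$ and nonnegative rational requests $r(d)$ for the commodities $d=(q_d,s_d)\in D$.

Fix a reference orientation of $E$. A *flow of value $f(d)\ge0$* for $d$ is a function $x_d:E\to\mathbb Q$ with net outflow $f(d)$ at $q_d$, $-f(d)$ at $s_d$ and $0$ elsewhere. A multiflow $(x_d)_{d\in D}$ is *subject to $c$* if $\sum_d|x_d(e)|\le c(e)$ for all $e$. The instance is *fractionally solvable* if some such multiflow has $f\ge r$, and *integrally solvable* if an integer one does.

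The reduced demand problem of Srivastav and Stangier [19] asks for a function $K\ge0$ of minimum sum such that $(G,H,c,r-K)$ is integrally solvable. As in [19], $K_I$ denotes an optimal function and $K_R$ its counterpart for fractional solvability.

Three facts about fractionally solvable instances with integer requests are recorded in [19]:

- If $G\cup H$ is planar, then $K=1$ suffices, by a theorem of Korach and Penn [11].
- If only $G$ is planar, no constant suffices. The example, due to Pfeiffer, is a grid whose side grows linearly with $K$ [19, Lemma 4.1].
- Truncating path values shows that $K=|E|$ always suffices.

Pfeiffer's grid spends about $K^2$ edges to force a reduction of $K$, whereas truncation leaves open that about $K$ edges could do so. This suggests the following question.

**(1.1) Extremal Reduction Problem.** Can a planar graph force a given reduction with far fewer edges than the grid, perhaps by using large capacities or many commodities? How does the answer depend on the genus?

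### (b) The Results

The grid is extremal up to a factor $O(\log(2|D|))$ in the reduction.

**Theorem.** *There is an absolute constant $C_0$ with the following property. Let $(G,H,c,r)$ be fractionally solvable, and let an embedding of $G$ in the orientable surface of genus $g$ be given. Then one can find in polynomial time an integer multiflow subject to $c$ with*
$$f(d)\ \ge\ r(d)-C_0\sqrt{(g+1)|E|}\,\log(2|D|)\qquad\text{for all }d\in D .$$

The $(1-\epsilon)$-approximation of [19] needs both large capacities and large requests. In the plane, the condition on the capacities can be dropped if the one on the requests is strengthened.

**Corollary.** *There is an absolute constant $C_1$ with the following property. Let $G$ be planar, let $0<\epsilon<1$, and suppose that $r(d)-K_R(d)\ge C_1\epsilon^{-1}\sqrt{|V|}\log(2|D|)$ for all $d$. Then one can find in polynomial time an integer multiflow subject to $c$ with $f(d)\ge(1-\epsilon)(r(d)-K_R(d))$ for all $d$.*

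Section 5 gives three lower bounds, all for fractionally solvable instances with two commodities.

- The term $\sqrt{(g+1)|E|}$ is necessary for every $g$. For a bounded number of commodities the theorem is therefore sharp up to a constant.
- Graphs of treewidth at most six can require a reduction of $\Omega(|E|)$. So small separators alone do not imply the theorem, and it does not extend to all proper minor-closed classes.
- For planar $G$ it is NP-hard to distinguish $\sum K_I=0$ from $\sum K_I>|E|^{1/2-\epsilon}$. Unless P = NP, no polynomial-time method improves the exponent $\frac12$, even when measured against the integer optimum.

### (c) The Methods

We round one binary digit at a time, as in discrepancy theory [2]. The task is then to turn an integer multiflow in a network with even capacities into a multiflow that is even on every edge.

Flows are described by potentials on the faces, in the tradition of Hassin [8] and Schrijver [17]. Each face receives one coordinate per commodity, and it suffices to make all coordinates even. For two commodities, the faces with two odd coordinates become points in rectangles. Among $z$ points of a rectangle, at least $\sqrt z$ form a monotone chain [6]. We repair a whole chain while giving up at most four units of each of the two commodities.

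The repair works with the sum and difference of two coordinates, a classical device for two-commodity flows [16]. Contracting strips around Erdős–Szekeres chains is an idea from the theory of Lipschitz maps; see Matoušek [12] and also [1]. Our maps must in addition preserve the even lattice and winding numbers, and must agree where rectangles meet. Finally, an exponential potential of the kind used by Raghavan [15] spreads the loss over the commodities.

### (d) Related Work

We know of no earlier bound of the form $o(|E|)$ in (1.1) for planar $G$ with arbitrary capacities and terminals.

Exact routing theorems, such as that of Okamura and Seymour [14], restrict the terminals and assume a parity condition. The maximum integer multiflow can be approximated within a constant factor when $G\cup H$ is planar [7, 9] or has bounded genus [10]. Chekuri, Naves, Poremba and Shepherd [5] round planar multiflows whose paths do not cross, either losing a constant factor or doubling the capacities. For arbitrary planar $G$, a constant fraction of the total value can be routed with congestion two [18]. The $O(\sqrt{|V|})$ integrality gap of Chekuri, Khanna and Shepherd [4] is a ratio of total values, whereas our bound is a difference and holds for each commodity.

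The closest additive results are the Korach–Penn theorem and an algorithm of Bodlaender et al. [3]. The latter treats two commodities and loses $O(\mathrm{vc}(G)^3)$ units of each, where $\mathrm{vc}$ is the vertex cover number. Our lower bounds extend Pfeiffer's construction, and the hardness result amplifies an NP-completeness theorem of Naves [13].

## 2 Flows as Face Labellings

Components can be treated separately and loops deleted. Passing to the embedding defined by the rotation system does not increase the genus. So let $G$ be connected, loopless and cellularly embedded, with $m=|E|\ge1$. By Euler's formula it has at most $m$ faces. Number the commodities $1,\dots,k$ and put
$$\beta=\max(1,4g).$$

A *flower* is a graph consisting of a centre $o$, a pendant edge at $o$ called the *stem*, and some directed cycles through $o$ called *petals*. These parts are disjoint apart from $o$. The *size* $|B|$ of a flower $B$ is its number of petal edges. Walks may traverse edges in either direction.

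A flower is *even* if all its petals have even length. It is then bipartite, and we call a vertex even or odd according to its distance from $o$.

We use one flower $B_d$ for each commodity and an auxiliary flower $B_0$ without petals. An edge of the Cartesian product $B_0\square\cdots\square B_k$ changes one coordinate along an edge of that factor. For a walk $W$ in the product and a petal edge $\alpha$ of a factor, let $W[\alpha]$ be the number of forward steps along $\alpha$ minus the number of backward steps.

**(2.1) Labellings.** A *labelling* assigns a vertex of the product to each face of $G$. To each $e\in E$ it assigns a walk $W_e$ from the label on the right of $e$ to the label on its left. We require:

- **(L1)** $W_e$ has length at most $c(e)$.
- **(L2)** For every petal edge $\alpha$ of $B_d$, the function $e\mapsto W_e[\alpha]$ is a flow of value one for $d$.

The labelling is *admissible* if all flowers are even, each has at most $\beta$ petals, and for every face $F$ the number $\mu(F)$ of odd coordinates of its label is even. Its *defect* is $M=\sum_F\mu(F)$.

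Going once around a vertex $v$, concatenate the walks of the outgoing edges and the reversed walks of the incoming edges. This gives a closed walk $W_v$, and (L2) is equivalent to
$$W_v[\alpha]=\begin{cases}1&v=q_d,\\-1&v=s_d,\\0&\text{otherwise}\end{cases}\qquad\text{for every petal edge $\alpha$ of }B_d. \tag{1}$$

**Lemma 2.1** *An admissible labelling of defect zero yields a multiflow subject to $c$, with values $f(d)=|B_d|$, in which every $x_d(e)$ is an even integer.*

**Proof.** Put $x_d(e)=\sum_\alpha W_e[\alpha]$, summing over the petal edges of $B_d$. Condition (L2) gives the values and (L1) gives the capacity constraints.

The projection of $W_e$ to $B_d$ joins two even vertices, so its length is even. It neither starts nor ends at the tip of the stem, so it uses the stem an even number of times. Hence it makes an even number of steps on petals, and $x_d(e)$ is even. □

The next lemma goes in the opposite direction and shows how the genus enters.

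**Lemma 2.2** *Let all capacities be even, and let an integer multiflow subject to $c$ with values $f$ be given. Then there is an admissible labelling with $f(d)-\beta\le|B_d|\le f(d)$ for $d=1,\dots,k$.*

**Proof.** We construct each coordinate separately. If $f(d)=0$, take a flower without petals, label every face by its centre and use empty walks.

Let $f(d)>0$. Cancel flow on directed cycles, so that $x_d$ is acyclic. Draw $|x_d(e)|$ parallel strands along each edge $e$, directed with the flow. Near each vertex other than $q_d,s_d$, join incoming to outgoing strands without crossings. This can be done by repeatedly joining two oppositely directed strands that are cyclically consecutive among those still unjoined.

By acyclicity, no strand enters $q_d$ or leaves $s_d$, and no closed curve arises. We obtain $f(d)$ arcs from $q_d$ to $s_d$ that are disjoint apart from their ends.

Call the components of the complement of these arcs *regions*. Let $\deg X$ be the number of arc sides bordering the region $X$, and let $\chi(X)$ be its Euler characteristic. Every boundary walk alternates between $q_d$ and $s_d$, and hence between left and right sides of arcs.

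A *lens* is a region that is a disc of degree two. Any other region is a disc of degree at least four or has $\chi(X)\le0$. In both cases $\chi(X)\le\frac14\deg X$. Euler's formula and $\sum_X\deg X=2f(d)$ give
$$\sum_X\left(\tfrac12\deg X-\chi(X)\right)=2g .$$
Lenses contribute zero to this sum, so the other regions have total degree at most $8g$.

Form a digraph with one vertex for each region and one edge for each arc, directed from the region on its right to the region on its left. This digraph is connected, and every lens has in-degree and out-degree one. Identify all other regions to a centre $o$. If there are none, the digraph is a cycle and any of its vertices serves as $o$. After adding a stem we have a flower $B_d$ of size $f(d)$ with at most $\beta$ petals.

Label a face of $G$ by the region containing its dual vertex. The dual edge of $e$ crosses $|x_d(e)|$ strands and so defines a walk of that length in $B_d$. Let $W_e$ perform these walks for $d=1,\dots,k$ in turn. Then (L1) holds. So does (L2), because $e\mapsto W_e[\alpha]$ is the unit flow along the arc corresponding to $\alpha$.

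Next contract one edge of each petal of odd length; a petal of length one disappears. This preserves (L1) and (L2), makes the flowers even, and decreases each size by at most $\beta$.

Finally, let coordinate $0$ of a face be the tip of the stem if an odd number of its other coordinates are odd, and the centre otherwise. If the faces on the two sides of $e$ differ in coordinate $0$, the present walk $W_e$ has odd length. Since $c(e)$ is even, there is room to append the required step in $B_0$. □

## 3 Folding along Monotone Chains

A *homomorphism* of graphs maps vertices to vertices and edges to edges, preserving incidence. In particular, it preserves the length of every walk. We regard $\mathbb Z$ and its intervals as paths, and $\mathbb Z^2$ as the square grid.

Let $R\ge2$ be even, and let $R'$ be either $R$ or $\max(R-4,0)$. The lowest and the highest walk of length $R$ from $0$ to $R'$ in $\mathbb Z$ are
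$$\pi^-(\xi)=\max(-\xi,\ R'-R+\xi),\qquad \pi^+(\xi)=\min(\xi,\ R'+R-\xi)\qquad(0\le\xi\le R).$$
We call the pair $\pi^\pm$ a *fold* of $[0,R]$. If $R'=R$, the fold is *trivial* and $\pi^\pm(\xi)=\xi$. Otherwise it is *proper*, and substitution gives
$$\pi^+(\xi)-\pi^-(\xi)=2\min(\xi,\,2,\,R-\xi). \tag{2}$$
In either case $\pi^\pm(\xi)\equiv\xi\pmod 2$, and both functions are nondecreasing on the odd numbers.

A *chain* is a set of points that is totally ordered by coordinatewise $\le$.

**Lemma 3.1** *Let $\pi^\pm$ and $\sigma^\pm$ be folds of $[0,R]$ and $[0,S]$. Let $C$ be a chain of points of $[0,R]\square[0,S]$ with both coordinates odd, and suppose that $C$ is empty unless both folds are proper. Then there is a homomorphism $\Psi:[0,R]\square[0,S]\to\mathbb Z^2$ such that*

*(i) $\Psi(\xi,\eta)=(\pi^-(\xi),\sigma^+(\eta))$ on the boundary of the rectangle;*

*(ii) the points of $C$, and all points with two even coordinates, are mapped into $2\mathbb Z^2$.*

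**Proof.** Define three functions on the rectangle:
$$u=\pi^-(\xi)+\sigma^+(\eta),\qquad w^-=\pi^-(\xi)-\sigma^+(\eta),$$
$$w^+=\min\{\pi^+(\xi)-\sigma^+(\eta),\ \pi^-(\xi)-\sigma^-(\eta)\}.$$
Then
$$w^+-w^-=\min\{\pi^+(\xi)-\pi^-(\xi),\ \sigma^+(\eta)-\sigma^-(\eta)\}.$$
By (2), this difference is $0$ on the boundary, at least $2$ on $C$, and $0$ or $4$ at points with two even coordinates.

The points $(\pi^-(\xi)+1,\ \sigma^+(\eta)-1)$ with $(\xi,\eta)\in C$ form a chain in $2\mathbb Z^2$. Pass through them a two-way infinite staircase $\Gamma$, made of double steps to the right or upwards between points of $2\mathbb Z^2$. For each integer $n$, exactly one lattice point of $\Gamma$ has coordinate sum $n$. Let $\phi(n)$ be its first coordinate minus its second. Then $|\phi(n+1)-\phi(n)|=1$, and $\phi(n)\equiv n\pmod4$ for even $n$. Put
$$w=\min\{w^+,\ \max\{w^-,\phi(u)\}\},\qquad \Psi=\Bigl(\frac{u+w}2,\ \frac{u-w}2\Bigr).$$

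Each of $u,w^-,w^+,\phi(u)$ is congruent to $\xi+\eta$ modulo $2$ and changes by exactly one along every edge. Minima and maxima preserve this pair of properties, so $w$ has them too. Hence $\Psi$ is integral, and along each edge exactly one of its coordinates changes, by one. Thus $\Psi$ is a homomorphism.

On the boundary $w=w^-$, which proves (i).

At a point with two even coordinates, $u$ is even and $w^-,w^+,\phi(u)$ are all congruent to $u$ modulo $4$. So is $w$, and the image lies in $2\mathbb Z^2$. At a point of $C$ we have $\phi(u)=w^-+2\le w^+$. Hence $w=w^-+2$, and the image is $(\pi^-(\xi)+1,\sigma^+(\eta)-1)\in2\mathbb Z^2$. This proves (ii). □

The boundary values in (i) do not depend on $C$. We can therefore treat many rectangles at once, with a different chain in each. We use the Erdős–Szekeres theorem [6] in this form: every sequence of $n$ numbers has a weakly monotone subsequence of length at least $\sqrt n$. A longest one is found by dynamic programming.

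**Lemma 3.2** *Consider an admissible labelling and two distinct coordinates $i,j\in\{0,\dots,k\}$. Let $z$ be the number of faces whose labels are odd in both, and let $t$ be an integer with $1\le t\le z$. By changing only coordinates $i$ and $j$, one can construct an admissible labelling such that*

*(i) the defect decreases by some $\Delta\ge\frac12\sqrt{zt}$;*

*(ii) $|B_i|$ decreases by at most $4\beta$, and $|B_j|$ by at most $4(\beta+t)$;*

*(iii) each of these two sizes decreases by at most $2\Delta$.*

**Proof.** Let $Z$ be the set of these $z$ faces. Faces with equal labels are counted separately throughout.

*Choice of the chains.* We divide both flowers into *segments*. Each stem is a segment, and so is each petal of $B_i$. Walk along each petal of $B_j$ from the centre, counting the faces of $Z$ as their $j$-th coordinates are met. Whenever the count in the current segment reaches or passes $z/t$, end the segment at the next vertex, which is even. This happens at most $t$ times. So the petals of $B_j$ split into at most $\beta+t$ segments, each with even ends.

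A *cell* is the product of a segment of $B_i$ and a segment of $B_j$. The $(i,j)$-label of each face of $Z$ lies in exactly one cell.

Suppose a cell contains $n_1+n_2$ faces of $Z$, of which $n_2$ have as $j$-th coordinate the last odd vertex of the segment. These $n_2$ faces lie in one row, and $n_1<z/t$. Order the other $n_1$ faces by their $i$-th coordinate and apply the Erdős–Szekeres theorem. The cell thus contains a weakly increasing or weakly decreasing family of at least
$$\max(\sqrt{n_1},\,n_2)\ \ge\ \tfrac12(n_1+n_2)\sqrt{t/z}$$
faces.

Choose one such family in each cell. Keep either all the increasing families or all the decreasing ones, whichever contain more faces. The number of faces kept is
$$N\ge\tfrac14\sqrt{zt}.$$

Parametrize each petal segment by an interval $[0,R]$. If the decreasing families were kept, parametrize the petal segments of $B_j$ backwards. Regard a stem as the part $[0,1]$ of the interval $[0,2]$, with the centre at $0$. Every kept family is now a chain in its rectangle.

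*Construction of the map.* Give a segment the proper fold if it is a stem or a factor of a cell containing a kept face. Give all other segments the trivial fold. Shorten each petal segment from length $R$ to length $R'$ by contracting edges, and retain the stems. This produces even flowers $B_i',B_j'$, in which a petal of length zero has disappeared.

For each segment $I$, choose a homomorphism $\iota_I$ from $\mathbb Z$ to the new flower that traverses the shortened segment on $[0,R']$. For a stem we only require $\iota_I(0)=o$. Outside $[0,R']$ the map can move back and forth along any incident edge. Since $\iota_I(0)$ is even, $\iota_I$ preserves parity.

The maps $\iota_I\circ\pi_I^-$ on the segments $I$ of $B_i$ send segment ends to their images under the contraction. They therefore combine into a homomorphism $\varphi_i:B_i\to B_i'$. In the same way, the maps $\iota_J\circ\sigma_J^+$ on the segments $J$ of $B_j$ combine into $\varphi_j:B_j\to B_j'$.

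On the cell $I\square J$ define
$$\Phi=(\iota_I\times\iota_J)\circ\Psi,$$
where $\Psi$ is given by Lemma 3.1 for the kept chain of that cell, which may be empty.

A vertex or edge that occurs in two cells, or twice in one cell, lies on the boundary of the rectangle in each occurrence. There $\Phi=\varphi_i\times\varphi_j$ by Lemma 3.1(i). Hence $\Phi$ is a well-defined homomorphism from $B_i\square B_j$ to $B_i'\square B_j'$.

Apply $\Phi$, together with the identity in the other coordinates, to all labels and all walks $W_e$. Lengths do not change, so (L1) holds.

*Conservation of flow.* By (1), it suffices to prove
$$(\Phi W)[\alpha]=W[\alpha] \tag{3}$$
for every closed walk $W$ in $B_i\square B_j$ and every petal edge $\alpha$ that survives the contraction.

Both sides of (3) are linear in the circulation defined by $W$. We may assume that $W$ starts at $(o,o)$. Exchanging two consecutive steps in different coordinates changes the circulation by a square, that is, by the product of two edges. Such exchanges turn $W$ into a closed walk in $B_i\times\{o\}$ followed by one in $\{o\}\times B_j$. So it is enough to check (3) for squares and for the petals on these two axes.

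A square lies in one cell. Its image under $\Psi$ is a closed walk in $\mathbb Z^2$, whose two projections traverse every edge of $\mathbb Z$ equally often in both directions. Hence both sides of (3) vanish.

A petal on an axis is mapped by $\varphi_i$ or $\varphi_j$. Each of its segments goes to the image of a walk from $0$ to $R'$ in $\mathbb Z$. That walk has net traversal one on the edges of $[0,R']$ and zero elsewhere. So both sides of (3) equal one if $\alpha$ belongs to the petal, and zero otherwise. This proves (L2).

*Defect and sizes.* The map $\Phi$ is a homomorphism of connected bipartite graphs that fixes $(o,o)$. It therefore preserves the parity of the number of odd coordinates, and the new labelling is admissible.

By Lemma 3.1(ii), a pair of even coordinates stays even, so no $\mu(F)$ increases. Each kept face loses two odd coordinates. Thus $\Delta\ge2N$, which gives (i).

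Every petal segment loses at most four edges, which gives (ii). At most $N$ segments of each flower are shortened, and $4N\le2\Delta$, which gives (iii). □

## 4 Deterministic Rounding

The parameter $t$ in Lemma 3.2 buys faster progress at the expense of coordinate $j$ alone. We use it to protect commodities that have already lost much. Put
$$L=\lceil\sqrt{\beta m}\,\rceil,\qquad \kappa=k+1,\qquad \theta=1+\frac1{4L}.$$

**(4.1) Algorithm MAKE-EVEN**

INPUT: Even capacities and an integer multiflow subject to them.

OUTPUT: A multiflow subject to the same capacities, with every $x_d(e)$ even.

1. Construct a labelling by Lemma 2.2. Set $\ell_0=\dots=\ell_k=0$.
2. While the defect $M$ is positive, perform the following round.
   - Put $\Sigma=\sum_{d=0}^k\theta^{\ell_d}$ and $\omega_d=\theta^{\ell_d}/\Sigma+1/\kappa$.
   - Let $z_{ij}$ be the number of faces that are odd in both coordinates $i\neq j$. Choose a pair maximizing $z_{ij}/(\omega_i\omega_j)$, named so that $\omega_i\ge\omega_j$.
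   - Apply Lemma 3.2 with $z=z_{ij}$ and $t=\min\{z,\lfloor\beta\omega_i/\omega_j\rfloor\}$.
   - Increase $\ell_i$ by $\beta$ and $\ell_j$ by $\beta+t$.
3. Return the multiflow of Lemma 2.1.

If $M>0$, some face has at least two odd coordinates, so $1\le t\le z$. Initially $M\le\kappa m$, so there are at most $\kappa m$ rounds.

**Lemma 4.1** *If $1\le k\le m/L$, then MAKE-EVEN decreases the value of each commodity by $O(L\log(2k))$. The implied constant is absolute.*

**Proof.** The hypothesis gives
$$\beta k\le L\le m,\qquad \beta\kappa\le2L. \tag{4}$$
Step 1 loses at most $\beta\le L$ units per commodity. Call a round *early* if it starts with $M>L$. By Lemma 3.2(iii), all other rounds together lose at most $2L$ units per commodity. By Lemma 3.2(ii), it remains to bound each $\ell_d$ at the end of the early rounds.

Define the *cost* of a round as
$$\gamma=\beta\omega_i+(\beta+t)\omega_j\ \le\ 3\beta\omega_i .$$
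Since $\omega_i/\omega_j\le\kappa+1$, we have $\beta+t\le\beta(k+3)\le4L$. For $0\le s\le4L$ we have $\theta^s\le1+s/(2L)$. So a round multiplies $\Sigma$ by at most $1+\gamma/(2L)$. Initially $\Sigma=\kappa$, and $\ln\theta\ge1/(5L)$. After the early rounds, therefore,
$$\ell_d\ \le\ 5L\ln\kappa+\tfrac52\sum_{\text{early}}\gamma . \tag{5}$$

We now compare the cost of a round with its progress. All $\mu(F)$ are even and there are at most $m$ faces, so
$$\sum_{i<j}z_{ij}=\sum_F\binom{\mu(F)}2\ \ge\ \frac14\sum_F\mu(F)^2\ \ge\ Q(M):=\frac14\max\Bigl(M,\frac{M^2}m\Bigr).$$
The weights sum to $2$, so $\sum_{i<j}\omega_i\omega_j\le2$. The chosen pair thus satisfies $\omega_i\omega_j/z\le2/Q(M)$.

If $t=z$, then $\omega_j\ge1/\kappa$ gives
$$\frac{\gamma}{\sqrt{zt}}\le\frac{3\beta\kappa\,\omega_i\omega_j}{z}\le\frac{6\beta\kappa}{Q(M)}.$$
Otherwise $t\ge\beta\omega_i/(2\omega_j)$, and
$$\frac{\gamma}{\sqrt{zt}}\le3\sqrt{\frac{2\beta\,\omega_i\omega_j}{z}}\le6\sqrt{\frac{\beta}{Q(M)}}.$$
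Put $\rho(y)=6\beta\kappa/Q(y)+6\sqrt{\beta/Q(y)}$. By Lemma 3.2(i), a round that lowers the defect from $M$ to $M-\Delta$ costs at most $2\Delta\rho(M)$. Since $\rho$ is decreasing,
$$\sum_{\text{early}}\gamma\ \le\ 2L\rho(L)+2\int_L^{\kappa m}\rho(y)\,dy . \tag{6}$$

Using (4), we have
$$L\rho(L)=24\beta\kappa+12\sqrt{\beta L}\le60L,$$
$$\int_L^m\rho(y)\,dy\le24\beta\kappa\ln\frac mL+24L,\qquad \int_m^{\kappa m}\rho(y)\,dy\le48L+12L\ln\kappa .$$
Finally,
$$\beta\kappa\ln\frac mL\ \le\ 2\beta k\Bigl(\ln k+\frac m{kL}\Bigr)\ \le\ 2L(\ln k+1).$$
So the right side of (6) is $O(L\log(2k))$, and (5) completes the proof. □

**Theorem 4.2** *Let $(G,H,c,r)$ be fractionally solvable, and let an embedding of $G$ in the orientable surface of genus $g$ be given. Then an integer multiflow subject to $c$ with*
$$f(d)\ge r(d)-C_0\sqrt{(g+1)|E|}\,\log(2|D|)\qquad\text{for all }d\in D$$
*can be found in deterministic polynomial time. Here $C_0$ is an absolute constant.*

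**Proof.** Discard commodities with request zero. Compute a fractional multiflow with values $r$ by linear programming, and decompose it into paths $P$ with values $\lambda(P)$.

The edge loads and the flow values are $m+|D|$ linear functions of $\lambda$. Passing to a basic solution with the same loads and values leaves at most $m+|D|$ paths. If $p_d\ge1$ of them belong to commodity $d$, then
$$\sum_d(p_d-1)\le m. \tag{7}$$

Route $\lfloor\lambda(P)\rfloor$ units along every path, and let $\tilde c$ be the remaining integer capacities. For commodities with $p_d\le L$, discard the fractional parts, losing at most $L$ units each. By (7), the number $k$ of other commodities is at most $m/L$, and each of them has at most $m+1$ paths. If $k=0$, we are done.

Let $2^b$ be the least power of two greater than $m$. Round the remaining fractional parts down to multiples of $2^{-b}$, losing at most one unit per commodity. Multiplication by $2^b$ gives an integer multiflow of $k$ commodities subject to $2^b\tilde c$.

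For $a=b,b-1,\dots,1$, apply MAKE-EVEN with capacities $2^a\tilde c$ and divide the result by two. We end with an integer multiflow subject to $\tilde c$, which we add to the flow already routed. By Lemma 4.1, the total loss of a commodity, in the original units, is at most
$$1+\sum_{a=1}^b2^{-a}\,O(L\log(2k))=O\bigl(\sqrt{(g+1)m}\,\log(2|D|)\bigr).$$

It remains to check the running time. All flow values passed to MAKE-EVEN are $O(m^2)$. So the flowers have $O(m^2)$ edges and the walks have length $O(km^2)$. We store only the flowers, labels and walks, never the full product. The constructions in Lemmas 2.2 and 3.2 take time polynomial in these sizes. There are at most $b\kappa m$ rounds in total, and the weights are rationals of polynomial encoding length. □

For planar $G$ we may merge parallel edges and assume $|E|\le3|V|$. The requests $r-K_R$ are fractionally solvable and can be computed by linear programming. Applying Theorem 4.2 to them gives the following statement, which contains the corollary of the introduction.

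**Corollary 4.3** *Let $G$ be planar and put $K=C_1\sqrt{|V|}\log(2|D|)$, where $C_1=\sqrt3\,C_0$. One can find in polynomial time an integer multiflow subject to $c$ with $f(d)\ge r(d)-K_R(d)-K$ for all $d$. In particular,*
$$\sum_dK_R(d)\ \le\ \sum_dK_I(d)\ \le\ \sum_dK_R(d)+|D|\,K. \qquad\square$$

## 5 Lower Bounds and NP-hardness

A *tile* is a plane instance with two commodities and positive integer requests $r_1,r_2$, whose four terminals are distinct and alternate on the outer face. We draw it with commodity 1 going from left to right and commodity 2 from bottom to top.

**(5.1) The Array $A(p,n)$.** Take four new terminals $q_1,s_1,q_2,s_2$ and $n$ layers. Each layer consists of $p\times p$ copies of the tile.

In every row of every layer, join $q_1$, the $p$ tiles and $s_1$ in series, using $p+1$ edges of capacity $r_1$ attached to the left and right terminals of the tiles. In every column, join $q_2$, the tiles and $s_2$ in the same way by edges of capacity $r_2$. We call the new edges *links* and orient them to the right and upwards. The two requests are $npr_1$ and $npr_2$.

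If the tile has $m_0$ edges, the array has between $np^2$ and $np^2(m_0+4)$ edges. One layer together with the four terminals is planar. A further layer can be attached by identifying one terminal and adding a handle for each of the other three. So the genus is at most $3(n-1)$.

**Lemma 5.1** *If the tile is fractionally solvable, so is $A(p,n)$, and the same holds for integral solvability. If the tile is not integrally solvable, then $K_I(1)+K_I(2)\ge np/8$ in $A(p,n)$.*

**Proof.** For the first assertion, use a solution of the tile in every copy.

For the second, take any integer multiflow $(x_1,x_2)$ subject to the capacities and put
$$K=np(r_1+r_2)-f(1)-f(2).$$
Index the tiles of each layer by their column $i$ and row $j$. For $s=1,\dots,2p$, let $U_s$ consist of $q_1$, $q_2$ and the tiles with $i+j\le s$ in all layers.

The cut defined by $U_s$ consists of one link from each row and each column, all oriented outwards. Its capacity is $np(r_1+r_2)$, and the net outflow of $x_1+x_2$ is $f(1)+f(2)$. On every link, $c-(x_1+x_2)$ is a nonnegative integer. Hence at most $K$ links of this cut violate
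$$x_1(e)+x_2(e)=c(e). \tag{8}$$
Every link belongs to one of these cuts, so at most $2pK$ links violate (8).

Apply the same argument to $x_1-x_2$ and the sets consisting of $q_1$, $s_2$ and the tiles with $i+(p+1-j)\le s$. The vertical links of these cuts are oriented inwards. Hence at most $2pK$ links violate
$$x_1(e)-x_2(e)=\begin{cases}c(e)&e\text{ horizontal},\\-c(e)&e\text{ vertical}.\end{cases} \tag{9}$$

A horizontal link satisfying (8) and (9) has $(x_1,x_2)=(r_1,0)$, and a vertical one has $(x_1,x_2)=(0,r_2)$. If all four links of some copy satisfied both equations, the flow inside that copy would solve the tile integrally. So each of the $np^2$ copies meets a violating link. A link meets at most two copies, and therefore $np^2\le8pK$. □

The simplest tile is a 4-cycle with unit capacities and a unit request between each pair of opposite vertices. Sending half a unit each way around the cycle solves it fractionally. It has no integer solution, because any two paths for the two commodities share an edge. Its planar arrays are grids of Pfeiffer's type.

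**Theorem 5.2** *Each of the following holds for arbitrarily large fractionally solvable instances with two commodities and unit capacities.*

*(i) For any given $g\ge0$: the genus of $G$ is at most $g$, and $K_I(1)+K_I(2)\ge\frac1{40}\sqrt{(g+1)|E|}$.*

*(ii) The treewidth of $G$ is at most six, and $K_I(1)+K_I(2)\ge|E|/64$.*

**Proof.** Use the 4-cycle as the tile, so that $|E|\le8np^2$.

For (i), take $n=\lfloor g/3\rfloor+1\ge(g+1)/3$ and any $p$. Then
$$\frac{np}8\ \ge\ \frac18\sqrt{\frac{n|E|}8}\ \ge\ \frac1{40}\sqrt{(g+1)|E|}.$$

For (ii), take $p=1$ and any $n$, so that $|E|=8n$. Deleting the four terminals leaves disjoint 4-cycles. Hence the treewidth is at most six. □

Naves [13, Theorem 1] proved that integral solvability is strongly NP-complete for planar supply graphs with two demand edges and all terminals on the outer face. In his instances the terminals are attached to the four sides of a grid, with one commodity running horizontally and the other vertically [13, Section 6]. These instances are therefore tiles.

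**Theorem 5.3** *Fix $\epsilon>0$. For fractionally solvable instances with planar supply graph and two commodities, it is NP-hard to distinguish $K_I(1)+K_I(2)=0$ from $K_I(1)+K_I(2)>|E|^{1/2-\epsilon}$.*

**Proof.** Given a tile, test its fractional solvability by linear programming. If the test fails, replace the tile by the 4-cycle, which has no integer solution either.

Let the tile have $m_0$ edges, and put $p=(m_0+4)^{\lceil1/\epsilon\rceil}$. The array $A(p,1)$ is planar, fractionally solvable and of polynomial size. If the tile is integrally solvable, the array needs no reduction. Otherwise, by Lemma 5.1, it needs a total reduction of at least $p/8$. Since $p^2\le|E|\le p^2(m_0+4)$,
$$|E|^{1/2-\epsilon}\ \le\ p^{1-2\epsilon}\sqrt{m_0+4}\ \le\ p\,(m_0+4)^{-3/2}\ <\ p/8. \qquad\square$$

## 6 Conclusion and Open Problems

1. For a fixed number of at least two commodities, the worst-case reduction on the orientable surface of genus $g$ has order $\sqrt{(g+1)|E|}$. As $g$ grows to order $|E|$, this passes from the square root of Pfeiffer's grid to the linear loss of truncation.

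2. We do not know whether the factor $\log(2|D|)$ in Theorem 4.2 is necessary.

3. For the sum $\sum_dK_I(d)$ over many commodities, a larger gap remains. In fractionally solvable planar instances, $\lfloor|D|/2\rfloor$ disjoint arrays force $\Omega(\sqrt{|D|\,|E|})$, while Theorem 4.2 gives $O(|D|\sqrt{|E|}\log(2|D|))$. Is the lower bound the true order?

4. A fold may reverse the flow on an edge, so the method needs undirected graphs. Problem (1.1) for planar digraphs is left open.
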